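# How Often Should the Parent Be Evaluated? The Progress Rate of Races Without Prior Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoock and Teytaud proposed a $(1+\lambda)$ race that doubles its sample sizes and discards a mutation as soon as it looks worse than its parent. They showed that it halts. We find its running time, in probability, when the noise is bounded, a fraction $f$ of the mutations gain $q$, a fixed fraction are neutral, the rest are harmful, and $1/(fq^2)$ is large. The answer depends polynomially on how the parent is evaluated. With fresh evaluations of the parent for each mutation, small populations need about $f^{-1/\theta}q^{-2}$ evaluations, where $1/\theta>3$. Storing and reusing the parent's evaluations lowers the exponent of $1/f$. At one universal sampling ratio, where the parent is evaluated *less* than its offspring, the same rejection rule with $\lambda=1$ needs $(fq^2)^{-1-o(1)}$ evaluations. We also locate the critical population size, and find the limit law of the logarithm of the running time below it.

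## 1 Introduction

**Races without prior knowledge.** A race accepts a mutation once a statistical test shows that it improves on its parent. It also needs a rejection rule, which normally requires a guess of the size of improvements. Algorithm 4 of Hoock and Teytaud [7] avoids the guess: it doubles the sample sizes and rejects a mutation whose observed advantage is negative. Their Theorem 3 says that the number $T$ of evaluations before a success is finite. It gives no bound on the progress rate $1/T$.

**The parent** is removed from the problem in [7] by subtracting one evaluation of it from each evaluation of a mutation. This doubles the number of calls. An obvious economy is to store the parent's evaluations and reuse them. We ask whether this only saves a factor 2, and how many evaluations the parent should receive.

**Our answer** concerns bounded noise, with a fraction $f$ of mutations gaining $q$, a fixed fraction neutral, and the rest harmful. Let each mutation receive $b$ evaluations per stored evaluation of the parent, and let $b=0$ stand for the scheme of [7]. We construct a continuous increasing function $\gamma=\gamma(b)$ that does not depend on the noise law. Put
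$$H=\frac1{fq^2},\qquad \lambda^*=\frac1{fq^{2\gamma}}.$$
As $H\to\infty$, with probability at least $1-\delta-o(1)$ at risk level $\delta$, and up to factors $H^{o(1)}$, the running time is as follows ($\varepsilon>0$ is fixed).

| | $\lambda\le\lambda^*H^{-\varepsilon}$ | $\lambda^*H^{\varepsilon}\le\lambda\le H^{1/\varepsilon}$ |
|---|---|---|
| too mild rejection, $\gamma<1$ | $f^{-1/\gamma}q^{-2}$ | $\lambda q^{-2(1-\gamma)}$ |
| well tuned, $\gamma=1$ | $f^{-1}q^{-2}$ | $\lambda$ |
| too strong rejection, $\gamma>1$ | $f^{-1}q^{-2\gamma}$ | $\lambda$ |

We have $\gamma(0)<1/3$ and $\gamma(0)<\gamma(1)<0.8$, and $\gamma(b^*)=1$ for a unique $b^*\in(3/2,11)$. The noise in the stored evaluations thus plays the role of the missing rejection threshold. For small populations we also obtain the limit law of $\log T$.

**Earlier work on races.** Rejecting a challenger as soon as it trails the incumbent is also the principle of FocusedILS and SMAC [8, 9]. The benefit of keeping a noisy value of the parent has been studied for evolutionary algorithms without races [1, 2].

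Finding one good mutation is a form of the most biased coin problem. Its complexity is of order $H$ for known parameters [5, 15], and at most $H$ times logarithmic factors for unknown parameters [10]. We do not improve on these dedicated algorithms. Our subject is the rejection rule of [7], for which we know of no quantitative analysis.

**Earlier work on persistence.** The number $\gamma(0)$ is the persistence exponent of a Gaussian autoregressive sequence [3, 13]. The closest work for $b>0$ is that of Mallein and Miłoś [14], who study a random walk kept at all times above a frozen random walk. They prove that an exponent exists, is convex in the amplitude of the wall, and exceeds the exponent without a wall.

We borrow their use of positive correlation and log-concavity. We treat doubling times and small drifts, and go from a law of large numbers to a functional central limit theorem.

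## 2 Framework and notations

Evaluations are independent and lie in $[-1,1]$. Those of the parent have a fixed law $\nu$ with variance $\sigma^2>0$. Mutations are drawn independently from one distribution. Each is:

- *good* with probability $f$: its law is stochastically larger than $\nu$, and its mean is larger by $q\in(0,1]$;
- *neutral* with probability at least a fixed $c_0>0$: its law is $\nu$;
- *harmful* otherwise: its law is stochastically smaller than $\nu$.

This covers win/loss outcomes and bounded additive noise.

```
Parameters: risk δ, population size λ, sampling ratio b.
for g = 1, 2, ... do
   Draw a population of λ new mutations; j ← 0
   while the population is not empty do
      j ← j + 1                                        // stage j
      Bring each remaining mutation m to 2^j evaluations
      D_j(m) ← average of m − average of n_j evaluations of the parent
      if some D_j(m) > r_{g,j} then accept m and halt
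      Discard each m with D_j(m) < 0
```
**Algorithm 1:** The race without prior knowledge.

There are two ways of evaluating the parent.

- **Private** (as in [7]; we write $b=0$). Each mutation has its own sequence of evaluations of the parent, and $n_j=2^j$.
- **Cached** ($b>0$). One sequence, the *record*, serves all mutations in all races. Stage $j$ uses its first $n_j=\lceil2^j/b\rceil$ entries, which are computed when first needed.

For $b=1$, the sequence $(D_j)$ of a single mutation has the same law as in the private scheme. Only the dependence between mutations differs.

Since the variance is fixed, we use Hoeffding's radius where [7] uses Bernstein's:
$$r_{g,j}=\sqrt{2v_j\Lambda_{g,j}},\qquad v_j=2^{-j}+1/n_j,\qquad \Lambda_{g,j}=\ln\frac{\lambda g(g+1)j(j+1)}\delta .$$
For a mutation with gain $x$, the Chernoff–Hoeffding bound gives
$$P(D_j>r_{g,j})\le\exp\Big(-\Lambda_{g,j}+x\sqrt{2\Lambda_{g,j}/v_j}\Big).\tag1$$
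As $\sum_{g,j}\lambda e^{-\Lambda_{g,j}}=\delta$, a mutation that is not good is accepted with probability at most $\delta$.

$T$ counts all evaluations up to the first acceptance. We write $\log$ for base 2, and set
$$L=\log H,\qquad J=\log q^{-2},\qquad d=\lceil10\log L\rceil .$$
Limits are taken as $H\to\infty$, with $\nu,c_0,b$ fixed and $\delta\ge1/H$. The letter $K$ denotes a large fixed constant, and "whp" means with probability tending to 1.

**The Gaussian wall.** Let $a=2^{-1/2}$ and $\kappa=(1-a)/(1+a)$. Let $Z$ and $Y$ be independent centered Gaussian sequences with covariance $\Sigma_{ij}=a^{|i-j|}$. Each is a Markov chain, distributed as $(2^{-j/2}B(2^j))_j$ for a Brownian motion $B$. For a finite set $I$, define
$$F_I(y)=-\ln P(Z_j\ge y_j\text{ for all }j\in I),\qquad R_I=F_I(\sqrt b\,Y).$$
The index $k$ stands for $I=[1,k]$. On an interval of length $k$, put $M(y)=E[Z\mid Z\ge y]$ and $\langle h,h'\rangle=h^\top\Sigma^{-1}h'$. Then
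$$\|h\|^2=h_1^2+2\sum_{j=2}^k(h_j-ah_{j-1})^2,\qquad \mathbf 1^\top\Sigma\mathbf 1\le k/\kappa .$$

**Properties of the wall.** These follow from standard Gaussian inequalities.

*Property 1. $F_I(y)$ is nondecreasing in $I$ and $y$, and convex in $y$. Moreover $F_{I\cup I'}\le F_I+F_{I'}$.*

Convexity is Prékopa's theorem. The last claim is Harris' inequality, since $Z$ is an increasing function of independent variables.

*Property 2. If $\min I'-\max I\ge s$, then $F_{I\cup I'}\ge(F_I+F_{I'})/(1+a^s)$, and the correlation of $R_I$ and $R_{I'}$ is at most $a^s$ in absolute value.*

For standard Gaussians $U,V$ with correlation $r\ge0$, we have $E\phi(U)\psi(V)\le\|\phi\|_{1+r}\|\psi\|_{1+r}$ and $|\mathrm{Corr}(\phi(U),\psi(V))|\le r$ [11]. Apply these after conditioning on the coordinates $\max I$ and $\min I'$. For the first claim, $\phi$ and $\psi$ take values in $[0,1]$.

*Property 3. On an interval, $\nabla F=\Sigma^{-1}M$ and $\|M\|^2\le2F$. Also*
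$$F(y+h)\le F(y)+\langle h,M(y)\rangle+\|h\|^2/2,\tag2$$
*and $\sqrt{2F}$ is 1-Lipschitz for $\|\cdot\|$.*

A change of variables gives $F(y+h)=F(y)+\|h\|^2/2-\ln E[e^{-\langle h,Z\rangle}\mid Z\ge y]$. This gives the gradient, and Eq. 2 by Jensen's inequality. Taking $h=-M(y)$ and using $F\ge0$ gives $\|M\|^2\le2F$. The right side of Eq. 2 is then at most $(\sqrt{2F(y)}+\|h\|)^2/2$.

*Property 4. $R_{\{j\}}\le C(1+Y_j^2)$. For an interval $I$ of length $k$ and $t\ge1$,*
$$P\big(|R_I-ER_I|>C(t\sqrt k+t^2)\big)\le2e^{-t^2}.$$

The first claim follows from Property 3, and it gives $ER_I=O(k)$. The second is Gaussian concentration for $\sqrt{2R_I}$.

*Property 5. $EM_j(\sqrt b\,Y)\ge\sqrt{(1+b)/(2\pi)}$.*

Harris' inequality gives $M_j(y)-y_j\ge E(Z_j-y_j)^+$. Average this over $y=\sqrt b\,Y$.

## 3 Survival of a mutation

We first study the Gaussian wall (Sections 3.1 and 3.2), then return to bounded noise (Section 3.3).

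### 3.1 The exponent

**Theorem 1: the survival exponent.** *For each $b\ge0$ there is a number $\gamma(b)$ such that*
$$ER_k=\gamma(b)\,k\ln2+O(\ln2k).$$
*The value $\theta=\gamma(0)$ lies in $(0.22,1/3)$, and $\gamma(b)\ge\theta+b/51$. The function $\gamma$ is continuous and strictly increasing. In particular, $\gamma(b^*)=1$ for exactly one $b^*$.*

**Proof:** *Existence.* By Property 1, $e_k=ER_k$ is subadditive. So $e_k/k$ converges to its infimum, which we call $\gamma\ln2$.

Let $n=k+l$, $s=\lceil10\log n\rceil$, $I=[1,k]$ and $I'=[k+s+1,n+s]$. Properties 1 and 2 give
$$(1-a^s)(R_I+R_{I'})\le R_{n+s}\le R_I+R_{I'}+\sum_{j=k+1}^{k+s}R_{\{j\}}.$$
Also, $R_{n+s}-R_n$ lies between 0 and a sum of $s$ terms $R_{\{j\}}$. Hence
$$\|R_n-R_I-R_{I'}\|_{L^2}=O(\ln n).\tag3$$
In particular $e_k/k-e_{2k}/(2k)=O(\ln(2k)/k)$. Summing along $k,2k,4k,\dots$ gives the error term.

*The value at 0.* We have $e^{-F_k(0)}=(1,A^{k-1}1)$, where $A$ is the transition operator of $Z$ restricted to $[0,\infty)$ and $(\cdot,\cdot)$ is the Gaussian $L^2$ product there (compare [3]). This operator is self-adjoint and positive semidefinite.

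For $h$ supported on $[0,\infty)$, the Hermite expansion gives
$$(h,Ah)\le a(h,h)+(1-a)(h,1)^2\le\tfrac{1+a}2(h,h).$$
So $\theta\ge\log\frac2{1+a}>0.22$.

Conversely, a bounded $h\ge0$ with $(h,h)=1$ satisfies $\|h\|_\infty^2(1,A^k1)\ge(h,A^kh)\ge(h,Ah)^k$. We use truncations of $1+x$, together with the Gaussian integrals
$$P(Z_1,Z_2\ge0)=\frac38,\qquad E[Z_1;\,Z_1,Z_2\ge0]=\frac{1+a}{2\sqrt{2\pi}},\qquad EZ_1^+Z_2^+=a\Big(\frac38+\frac1{2\pi}\Big).\tag4$$
They yield
$$2^{-\theta}\ge\frac{3/8+(1+a)/\sqrt{2\pi}+a(3/8+1/(2\pi))}{1+2/\sqrt{2\pi}}>0.7974.$$
Thus $\theta\ln2<0.2264$, and $\theta<1/3$.

*The effect of the wall.* Work on $[1,k]$. Let $Q$ be the law under which $Y$ keeps its distribution and, given $Y$, the vector $Z$ is conditioned on $Z\ge\sqrt b\,Y$. Its relative entropy with respect to the original law is $e_k$. Under the original law,
$$U=\frac{Z-\sqrt b\,Y}{\sqrt{1+b}},\qquad V=\frac{\sqrt b\,Z+Y}{\sqrt{1+b}}$$
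are independent copies of $Z$. So $e_k$ is at least the sum of the relative entropies of $U$ and $V$ under $Q$.

The first is at least $F_k(0)$, because $U\ge0$ under $Q$. The second is at least $\|E_QV\|^2/2$. By Property 5, $E_QV_j\ge\sqrt{b/(2\pi)}$, so Cauchy–Schwarz gives
$$\|E_QV\|^2\ge\frac{(\sum_jE_QV_j)^2}{\mathbf 1^\top\Sigma\mathbf 1}\ge\frac{\kappa bk}{2\pi}.$$
Hence $\gamma(b)\ge\theta+\kappa b/(4\pi\ln2)\ge\theta+b/51$.

Finally, $\beta\mapsto\gamma(\beta^2)$ is finite, even and convex on $\mathbb R$ by Property 1. Its only minimum is at 0. It is therefore continuous, and strictly increasing on $[0,\infty)$. $\square$

### 3.2 The fluctuations

**Theorem 2: invariance principle for the wall.** *There is $\tau=\tau(b)$, with $\tau(0)=0$ and $\tau(b)>0$ for $b>0$, such that*
$$\Big(\frac{R_{\lfloor tL\rfloor}/\ln2-\gamma tL}{\sqrt L}\Big)_{0\le t\le K}$$
*converges in law to $\tau B$ for the uniform norm, where $B$ is a standard Brownian motion.*

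**Proof:** The case $b=0$ is contained in Theorem 1. Let $b>0$ and $V_k=\mathrm{Var}\,R_k$.

*The variance.* Property 4 gives $V_k=O(k)$. Eq. 3 and Property 2 then give
$$V_{k+l}\le V_k+V_l+O(\sqrt n\ln n),\qquad n=k+l.$$
Subadditivity up to a nondecreasing error $\phi(n)$ with $\sum\phi(n)/n^2<\infty$ implies that $V_k/k$ converges [4]. Call the limit $(\tau\ln2)^2$.

By Gaussian integration by parts and Property 3, $\mathrm{Cov}(R_k,Y_j)=\sqrt b\,EM_j(\sqrt b\,Y)$. Property 5 then shows that $\tau>0$, since
$$V_k\ge\frac{\mathrm{Cov}(R_k,\sum_jY_j)^2}{\mathrm{Var}\sum_jY_j}\ge\frac{\kappa b(1+b)}{2\pi}\,k.$$

*Blocks.* Cut $[1,KL]$ into blocks $I_1,I_2,\dots$ of length $\ell=\lfloor L^{2/3}\rfloor$, separated by gaps of length $d$. An interval $[1,k]$ consists of $i=O(L^{1/3})$ full blocks, some gap points, and a possibly empty partial block $I'$. Iterating Properties 1 and 2 gives
$$\Big|R_k-\sum_{h\le i}R_{I_h}-R_{I'}\Big|\le\sum_{j\text{ in a gap}}R_{\{j\}}+CL^{1/3}a^d\sum_{j\le KL}R_{\{j\}}.$$
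The right side does not depend on $k$, and its mean is $O(L^{1/3}\ln L)$.

Apply Property 4 with $t=\ln L$, and Theorem 1. Whp, all partial blocks satisfy $R_{I'}=\gamma|I'|\ln2+O(L^{1/3}\ln L)$. Using Theorem 1 for the full blocks too, we get, uniformly in $k$,
$$R_k-\gamma k\ln2=\sum_{h\le i}(R_{I_h}-e_\ell)+O_P(L^{1/3}\ln L).$$

By the Markov property, the mutual information between a block of $Y$ and the preceding blocks is at most $-\frac12\ln(1-a^{2d})=O(L^{-10})$. By Pinsker's inequality, the blocks are within total variation $o(1)$ of independent ones.

The summands have variance $V_\ell\sim(\tau\ln2)^2\ell$ and, by Property 4, fourth moment $O(\ell^2)$. Donsker's theorem under Lyapunov's condition concludes. $\square$

### 3.3 Bounded noise

Give each mutation an infinite sequence of evaluations. Say that it *survives stage $k$* if $D_1,\dots,D_k\ge0$, ignoring acceptance. Given the record, mutations are independent and identically distributed. In the private scheme the record is empty.

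Let $s_k$ and $u_k$ be the probabilities, given the record, that a neutral and a good mutation survive stage $k$, with $s_0=u_0=1$. A harmful mutation survives with probability at most $s_k$. Put
$$J_-=\max(0,\lfloor J\rfloor-d),\qquad J_+=\lceil J\rceil+d.$$
Then $q^22^j\le L^{-10}$ for $1\le j\le J_-$, and $q^22^{J_+}\ge L^{10}$.

**Lemma 1: from the wall to the race.** *The record can be coupled with $Y$ so that the following hold almost surely, with constants that may depend on both.*

1. *$\ln s_k=-R_k+O(\ln^2L)$, uniformly in $k\le KL$.*
2. *$\ln u_k=\ln s_k+O(\ln^2L)$, uniformly in $k\le J_+$. Also $\ln s_{J_-}-\ln s_{J_+}=O(\ln^2L)$.*
3. *Given the record, a good mutation has $D_{J_+}<q/2$ with probability at most $e^{-cL^{10}}$ for large $L$.*

**Proof:** We use the Komlós–Major–Tusnády theorem [12]. A centered walk $S$ with bounded steps of variance 1 can be coupled with a Brownian motion so that, for all $n$ and $x$,
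$$P\Big(\max_{i\le n}|S_i-B(i)|>C\ln n+x\Big)\le Ce^{-cx}.$$

A neutral mutation has $D_j\ge0$ exactly when $z_j\ge w_j$. Here $z_j$ is the standardized sum of its first $2^j$ evaluations, and $w_j$ is $2^{j/2}/\sigma$ times the error of the parent's average. In the private scheme, $z_j$ is formed from the differences and $w_j=0$.

Apply the coupling to the record, with $Y_j=B(2^j/b)/\sqrt{2^j/b}$, and independently to the mutation. This gives
$$w_j=\sqrt b\,Y_j+O(2^{-j/4})\ \text{ a.s.},\qquad P(|z_j-Z_j|>2^{-j/4})\le Ce^{-c2^{j/4}}.\tag5$$
Almost surely $Y_j=O(\sqrt{\ln2j})$, and hence $R_{\{j\}}=O(\ln2j)$.

*Claim 1.* Consider first the stages in $[d,k]$. Outside an event of probability $O(e^{-cL^2})$, the errors in Eq. 5 amount to a shift of the wall of norm $O(L^{-2})$. Since $R_{[d,k]}=O(L\ln L)$, Property 3 shows that such a shift changes it by $O(1)$. So these stages are all passed with probability $\exp(-R_{[d,k]}+O(1))$. By Property 1, $R_k-R_{[d,k]}=O(\ln^2L)$. This gives the upper bound on $s_k$.

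For the lower bound, Harris' inequality shows that the stages $j<d$ cost at most a factor $\prod_{j<d}p_j$, where $p_j=P(z_j\ge w_j\mid\text{record})$. Each $p_j$ is almost surely positive: the parent's average can equal the top of the support of $\nu$ only if that point is an atom. For large $j$, Eq. 5 gives $p_j\ge j^{-C}$. The product is therefore $e^{-O(\ln^2L)}$. The same bounds cover $k<d$.

*Claim 2.* Stochastic domination gives $u_k\ge s_k$. It also lets us write a good evaluation as a neutral one plus $\Delta\in[0,2]$, where $E\Delta=q$.

Since $Ee^{\Delta/2}\le e^q$, the sum of $2^j$ such terms exceeds $2q2^j+2\cdot2^{j/4}$ with probability at most $e^{-2^{j/4}}$. After standardization this is a further shift of the wall by $O(q2^{j/2}+2^{-j/4})$. Its norm on $[d,J_-]$ is $O(L^{-2})$. So the upper bound of Claim 1 also holds for $u_k$ when $k\le J_-$.

For $J_-<k\le J_+$, use $u_k\le u_{J_-}$ and $R_{J_+}-R_{J_-}=O(d\ln L)$.

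*Claim 3.* The error of the record at stage $J_+$ is $O(qL^{-5}\sqrt{\ln L})$, which is below $q/4$. Hoeffding's inequality concludes. $\square$

Define $G(x)=\log s_{\lfloor x\rfloor}+\gamma\lfloor x\rfloor$. By Lemma 1 and Theorem 2,
$$\big(G(tL)/\sqrt L\big)_{0\le t\le K}\ \Rightarrow\ \tau B.\tag6$$
In particular $G=O_P(\sqrt L)$ uniformly, and $G$ varies by $o_P(\sqrt L)$ over windows of length $o(L)$.

## 4 Progress rate

We treat populations below $\lambda^*=f^{-1}q^{-2\gamma}$ (Section 4.1) and above it (Section 4.2), then discuss the choice of parameters (Section 4.3). Note that $\lambda^*\ge H^{\min(1,\gamma)}$.

### 4.1 Small populations

**Theorem 3: running time below the critical size.** *Fix $\varepsilon>0$. Assume that $\lambda\le\lambda^*H^{-\varepsilon}$ and $J/L\to\alpha\in[0,1]$. There are random variables $X_H$, converging in law to $X$, such that with probability at least $1-\delta-o(1)$ the accepted mutation is good and*
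$$\log T=\log T_0+X_H\sqrt{\log H}.$$
*Here:*

- *If $b<b^*$, then $T_0=f^{-1/\gamma}q^{-2}$ and $X\sim\mathcal N(0,\tau^2(1-\alpha)/\gamma^3)$.*
- *If $b=b^*$, then $T_0=f^{-1}q^{-2}$ and $X=\tau\big(\max_{[0,1]}B-B(\alpha)\big)$.*
- *If $b>b^*$, then $T_0=f^{-1}q^{-2\gamma}$ and $X\sim\mathcal N(0,\tau^2\alpha)$.*

By passing to subsequences, $T=T_0H^{o(1)}$ holds without the assumption on $J/L$.

**Proof:** *Step 1: acceptances.* Consider the first $H^K$ mutations. For $j\le KL$ we have $\Lambda_{g,j}=O(L)$.

For a good mutation and $j\le J_-$, the second term of the exponent in Eq. 1 is $o(1)$. So there is an event $\mathcal E$, of probability at least $1-\delta-o(1)$, on which no neutral or harmful mutation is accepted, and no good one is accepted at a stage $j\le J_-$.

Also $r_{g,J_+}=o(q)$. By Claim 3 of Lemma 1, whp every good mutation that reaches stage $J_+$ passes the acceptance test there. From now on we work on these events.

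*Step 2: the number of mutations.* Let
$$N=\frac1{fs_{\lfloor J\rfloor}},\qquad\eta=L^{1/4},\qquad N_\pm=\lceil N2^{\pm\eta}\rceil .$$
Then $\log N=\log\lambda^*-G(J)+O(1)$. Claim 2 of Lemma 1 gives $N_-fu_{J_-}\to0$ and $N_+fu_{J_+}\to\infty$ in probability. So whp no good mutation among the first $N_-$ survives stage $J_-$, while one among the first $N_+$ survives stage $J_+$.

Whp $\lambda\le N_-/2$. Hence at least $N_-/2$ mutations take part in races without any acceptance, and at most $2N_+\le H^K$ mutations are ever drawn.

*Step 3: the last stage reached.* Put
$$k_0=\frac{\log\lambda^*}\gamma=J+\frac{L-J}\gamma,\qquad k_1=k_0+\frac{G(k_0)-G(J)}\gamma.$$
We have $\log(Ns_j)=\gamma(k_0-j)+G(j)-G(J)+O(1)$. Fix $\zeta>0$ and let $k_\pm=\lfloor k_1\pm\zeta\sqrt L\rfloor$. By Eq. 6,
$$\log(Ns_{k_\pm})=\mp\gamma\zeta\sqrt L+o_P(\sqrt L).$$
Thus $N_-s_{k_-}\to\infty$ and $N_+s_{k_+}\to0$ in probability. Whp no neutral or harmful mutation among the first $2N_+$ survives stage $k_+$, so every race ends. Moreover $J_+\le k_+$ whp, because $Ns_{J_+}\ge e^{-O(\ln^2L)}$.

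*Step 4: the cost.* The parent's evaluations change $T$ by a bounded factor, so we ignore them.

A mutation that survives exactly $j$ stages costs at most $2^{j+1}$. No good mutation goes beyond stage $J_+$. By Claim 2 of Lemma 1 and Markov's inequality given the record, whp
$$T\le2^{O(\eta)}N\max_{j\le k_+}2^js_j.$$

Conversely, choose $j\le k_-$ to maximize $2^js_j$; this choice depends only on the record. Among the first $\lfloor N_-/2\rfloor$ mutations, the number of neutral survivors of stage $j$ is conditionally binomial, with mean tending to infinity. Each of them receives at least $2^j$ evaluations. So whp
$$T\ge2^{-O(\eta)}N\max_{j\le k_-}2^js_j.$$

As $\zeta$ is arbitrary, we conclude that
$$\log T=\log\lambda^*-G(J)+\max_{0\le j\le k_1}\big[(1-\gamma)j+G(j)\big]+o_P(\sqrt L).\tag7$$

*Step 5: the three cases.*

- If $\gamma<1$, the maximum is attained within $O_P(\sqrt L)$ of $k_1$. It equals $(1-\gamma)k_1+G(k_0)+o_P(\sqrt L)$. Eq. 7 becomes $\log T=k_1+o_P(\sqrt L)$, with $2^{k_0}=f^{-1/\gamma}q^{-2}$ and $k_0-J=(L-J)/\gamma$.
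- If $\gamma=1$, then $k_0=L$, and $\log T=L+\max_{j\le L}G(j)-G(J)+o_P(\sqrt L)$.
- If $\gamma>1$, the maximum is attained within $O_P(\sqrt L)$ of 0, and it is $o_P(\sqrt L)$. So $\log T=\log\lambda^*-G(J)+o_P(\sqrt L)$.

In each case Eq. 6 gives the limit law. Outside the events used above, define $X_H$ from the right side of Eq. 7 without its error term. $\square$

**Remark:** At $\gamma=1$, every stage receives roughly the same total effort. This is the balance used by universal restart strategies [6]. Here it is produced by the parent's noise alone. The balance is not exact: since $X>0$ almost surely, $\log(T/H)$ is really of order $\sqrt{\log H}$.

### 4.2 Large populations

**Theorem 4: running time above the critical size.** *Fix $\varepsilon>0$ and assume that $\lambda^*H^\varepsilon\le\lambda\le H^{1/\varepsilon}$. With probability at least $1-\delta-o(1)$, the first race accepts a good mutation and*
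$$T=\lambda\,q^{-2\max(1-\gamma,0)}H^{o(1)}.$$

**Proof:** Whp $\lambda\ge N_+$. By Steps 1 and 2 above, the first race accepts a good mutation at a stage in $(J_-,J_+]$. Markov's inequality, used as in Step 4, gives $T\le H^{o(1)}\lambda\max_{j\le J_+}2^js_j$.

For $j\le J_-$ we have $\lambda s_j\ge H^{\varepsilon/2}$ whp. Counting neutral survivors for $j=0$ and $j=J_-$ gives $T\ge c\lambda\max(1,2^{J_-}s_{J_-})$. Both bounds have the stated order, since $s_j=2^{-\gamma j}H^{o(1)}$ uniformly. $\square$

### 4.3 Choosing $b$ and $\lambda$

**The benchmark.** The exponent 1 of $H$ cannot be improved for win/loss outcomes with $q\to0$. We recall a standard argument; compare [15].

Suppose that all mutations which are not good are neutral, and compare with the case $f=0$. The likelihood ratio of $t$ evaluations is $\prod_i(1-f+f\rho_i)$, where $\rho_i$ is the likelihood ratio of the evaluations of mutation $i$. Since $-\ln(1-f+f\rho)\le-f\ln\rho$, the relative entropy is $O(tfq^2)$. An algorithm of risk $\delta$ therefore accepts within $o(H)$ evaluations with probability at most $\delta+o(1)$.

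**With the private scheme, the population size matters polynomially.** The choice $\lambda=f^{-1}q^{-2\theta}H^\varepsilon$ gives $T=H^{1+\varepsilon+o(1)}$. Every $\lambda\le f^{-1}q^{-2\theta}H^{-\varepsilon}$ gives a time worse than cubic in $1/f$.

The size $\ln\delta/\ln(1-f)$, derived in [7] for races with a rejection threshold, does not carry over. For $q=f$ and fixed $\delta$, it gives $T\ge f^{-5}$ where $f^{-3-o(1)}$ is possible.

**Growing populations do not remove the loss when $b<b^*$.** Let the sizes $\lambda_1,\lambda_2,\dots$ be fixed in advance, with $\lambda_g$ in place of $\lambda$ in $\Lambda_{g,j}$. Fix a small $\varepsilon>0$. For large $g$, choose $q=f$ so that $\lambda_1+\dots+\lambda_g=\lambda^*H^{-\varepsilon}$.

By Steps 1 and 2, the first $g$ races all fail with probability at least $1-\delta-o(1)$. By Eq. 6, whp one of their neutral mutations survives stage $(1-o(1))\log(\lambda^*H^{-\varepsilon})/\gamma$. On these instances $T\ge f^{-1/\gamma}q^{-2}H^{-\varepsilon/\gamma-o(1)}$.

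**With $b=b^*$, the choice $\lambda=1$ is enough.** It gives $T=H^{1+o(1)}$, and $b^*$ depends on none of $f,q,\delta,\nu$.

## 5 Numerical values

We report no experiments. The following bounds locate $b^*$.

**Theorem 5: bounds on the well-tuned ratio.** *For all $b\ge0$,*
$$b/15\le\gamma(b)\ln2\le0.2264+0.1113\sqrt b+0.2159\,b.$$
*Hence $\gamma(1)<0.8$ and $3/2<b^*<11$.*

**Proof:** *Upper bound.* We have $R_k\le F_k(\sqrt b\,Y^+)$. Apply Eq. 2 at $y=0$ and take expectations:
$$e_k\le F_k(0)+\sqrt{\frac b{2\pi}}\,\|\mathbf 1\|\sqrt{2F_k(0)}+\frac b2E\|Y^+\|^2.$$
Here $\|\mathbf 1\|^2/k\to2(1-a)^2=\kappa$. By Eq. 4,
$$E\|Y^+\|^2/(2k)\to E(Y_2^+-aY_1^+)^2=3/8-1/(2\pi).$$
Divide by $k$ and use $\theta\ln2<0.2264$.

*Lower bound.* For any vector $t\ge0$, Chernoff's bound gives $F_k(y)\ge t^\top y-t^\top\Sigma t/2$. Take $y=\sqrt b\,Y$ and $t=\sqrt b\,Y^+/(2S)$, where $S=\sum_{l\in\mathbb Z}a^{|l|}EY_0^+Y_l^+$ for the stationary sequence. This gives $e_k\ge kb/(8S)$.

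With $r=a^{|l|}$, the Hermite expansion of $x^+$ shows that
$$EY_0^+Y_l^+\le\frac1{2\pi}+\frac r4+\Big(\frac14-\frac1{2\pi}\Big)r^2.$$
Summing the three geometric series gives $S<1.87$, so $8S<15$.

Finally, the upper bound is below $0.554$ at $b=1$, and below $0.687<\ln2$ at $b=3/2$. Also $15\ln2<11$. $\square$

## 6 Conclusion

Under the assumptions of Section 2, we have found the progress rate of the rejection rule of [7], to leading exponent and in probability.

- **Evaluating the parent.** Reusing its evaluations changes the exponent of the running time. For small populations, the best exponent is reached when the parent is evaluated less often than its offspring, at the universal ratio $b^*$.
- **Choosing the population size.** The critical size is $f^{-1}q^{-2\gamma(b)}$. For $b<b^*$, a population just above it avoids a polynomial loss in $1/f$, but choosing it needs prior knowledge. For $b=b^*$, a single offspring reaches the optimal exponent.

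We have no closed form for $b^*$, and we have not treated the window $\lambda=\lambda^*H^{o(1)}$ or the expectation of $T$. A further scheme, in which the record is shared within a race and renewed between races, remains to be analyzed.

## References

1. D. Antipov and B. Doerr. Evolutionary algorithms are significantly more robust to noise when they ignore it. *IJCAI*, 2025.
2. D. V. Arnold and H.-G. Beyer. Local performance of the (1+1)-ES in a noisy environment. *IEEE Trans. Evol. Comput.*, 6, 2002.
3. F. Aurzada and M. Kettner. Persistence exponents via perturbation theory: AR(1)-processes. arXiv:1810.09861.
4. N. G. de Bruijn and P. Erdős. Some linear and some quadratic recursion formulas II. *Indag. Math.*, 14, 1952.
5. K. Chandrasekaran and R. Karp. Finding a most biased coin with fewest flips. *COLT*, 2014.
6. M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.*, 47, 1993.
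7. J.-B. Hoock and O. Teytaud. Progress rate in noisy genetic programming for choosing λ. *Artificial Evolution*, 2011.
8. F. Hutter, H. H. Hoos, K. Leyton-Brown, and T. Stützle. ParamILS: an automatic algorithm configuration framework. *JAIR*, 36, 2009.
9. F. Hutter, H. H. Hoos, and K. Leyton-Brown. Sequential model-based optimization for general algorithm configuration. *LION*, 2011.
10. K. Jamieson, D. Haas, and B. Recht. On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.
11. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
12. J. Komlós, P. Major, and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF, I and II. *Z. Wahrsch. Verw. Gebiete*, 32, 1975, and 34, 1976.
13. S. N. Majumdar, A. J. Bray, and G. C. Ehrhardt. Persistence of a continuous stochastic process with discrete-time sampling. *Phys. Rev. E*, 64, 2001.
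14. B. Mallein and P. Miłoś. Brownian motion and random walk above quenched random wall. arXiv:1507.08578.
15. M. L. Malloy, G. Tang, and R. D. Nowak. The sample complexity of search over multiple populations. arXiv:1209.1380.
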